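\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\gnorm}[1]{\|#1\|_0^{\G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Structured Sparse Regression via Fractional Greedy Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a vector supported on $k^*$ out of many arbitrarily overlapping groups. Jain, Rao and Dhillon showed that greedy hard thresholding reaches accuracy $\epsilon$ under restricted strong convexity and smoothness of order about $\kappa^2k^*\log(\kappa/\epsilon)$, where $\kappa$ is the restricted condition number. Their hypothesis and their noise term both grow as $\epsilon\to0$. We show that restricted strong convexity of any order $K>(\kappa+2)k^*$ suffices for every accuracy, even when $\kappa$ measures smoothness on one group only. Convergence is linear, the loss need not be convex, and the noise term involves only $k^*$ groups. Under the planted clique hypothesis, order $ck^*$ with $2\le c<\kappa$ does not suffice for any polynomial time method, so our order is optimal up to an additive $2k^*$. The algorithm averages greedy projections onto supports that are covered only fractionally. For Gaussian regression, including sparse overlapping groups, the resulting sample size is linear in the condition number and independent of the accuracy.
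\end{abstract}

\section{Introduction}

In many regression problems the relevant features lie in a few groups from a known family, such as gene pathways or parent-child pairs of wavelet coefficients. These groups typically overlap. Projection onto group sparse vectors is then a maximum coverage problem and is NP-hard \cite{baldassarre}, so iterative hard thresholding (IHT) has to work with approximate projections.

The basic example is the linear model
\begin{equation}\label{eq:model}
y=Xw^*+\beta .
\end{equation}
Here the $n$ rows of $X\in\R^{n\times p}$ are i.i.d.\ $N(0,\Sigma)$, the noise $\beta\sim N(0,\lambda^2I)$ is independent of $X$, and $w^*$ is supported on $k^*$ of $M$ given groups.

Jain, Rao and Dhillon \cite{jrd} analyzed IHT with greedy projections for any group family and any condition number. Write $\|\xi\|_{(r)}$ for the largest Euclidean norm of $\xi$ on a union of $r$ groups. For a loss $f$, their main result \cite[Theorem 3.1]{jrd} gives
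\begin{equation}\label{eq:jrd}
\|w_T-w^*\|\le 2\epsilon\|w^*\|+\frac{20}{\alpha}\|\nabla f(w^*)\|_{(k_0)},\qquad k_0=32\,\kappa_0^2\,k^*\log(\kappa_0/\epsilon),
\end{equation}
where $\alpha$ and $\kappa_0$ are the restricted strong convexity (RSC) constant and the restricted condition number of order $2k_0+k^*$. Since $k_0\to\infty$ as $\epsilon\to0$, this bound does not give exact recovery from a fixed sample, even without noise. The logarithm has a real source: by the hardness of set cover, an efficient method needs about $k^*\log(1/\epsilon)$ groups just to write down an $\epsilon$-accurate answer.

We show that this obstruction affects only the description of the output. It need not enter the hypothesis on $f$, the noise term or the sample size. Let $\kappa$ be the smoothness constant on a \emph{single} group divided by the RSC constant. Our main result, Theorem~\ref{thm:main}, compares with \eqref{eq:jrd} as follows.

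\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Jain, Rao and Dhillon & Theorem~\ref{thm:main}\\
\hline
Order of strong convexity & $64\kappa_0^2k^*\log(\kappa_0/\epsilon)+k^*$ & any $K>(\kappa+2)k^*$\\
Order of smoothness & $64\kappa_0^2k^*\log(\kappa_0/\epsilon)+k^*$ & $1$\\
Groups in the noise term & $32\kappa_0^2k^*\log(\kappa_0/\epsilon)$ & $k^*$\\
Groups in the output & $32\kappa_0^2k^*\log(\kappa_0/\epsilon)$ & $\lceil k^*\log(1+\epsilon^{-2})\rceil$\\
\hline
\end{tabular}
\end{center}

The first row is sharp up to the additive term $2k^*$. Under the planted clique hypothesis, orders $ck^*$ with $2\le c<\kappa$ are intractable already for singleton groups (Theorem~\ref{thm:lower}). In this sense arbitrary overlap costs at most $2k^*$ in the order of RSC.

For the model \eqref{eq:model}, $n=O(\kappa(s+k^*\log M))$ samples suffice for all accuracies at once, where $s$ is the largest size of a union of $k^*$ groups (Theorem~\ref{thm:ls}). The results also apply to sparse overlapping groups (Section~\ref{sec:sog}).

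The proof has three parts. First, a reweighted greedy rule selects $O(k^*\log(1/\epsilon))$ groups but gives them total weight only $(1+\nu)k^*$, for a small $\nu$ of our choice. Second, a martingale argument extends RSC from group sparse vectors to all vectors, with an error measured by a fractional covering penalty. Third, averaging the projections yields a potential function in which this error cancels.

\subsection{Related Work}

The closest work is \cite{jrd}, which builds on the analysis of IHT in \cite{jtk}. Approximate head and tail projections were developed in \cite{his} under restricted isometry. Bah, Kurtz and Schaudt \cite{bks} construct such projections for overlapping groups by greedy selection and LP rounding. They need restricted isometry and a bound on the number of groups containing a feature. Forward greedy selection uses about $\kappa k^*\log(1/\epsilon)$ features or disjoint groups \cite{ssz,ay}; see \cite{hzm} for general structures. For ordinary sparsity, Axiotis and Sviridenko \cite{as21,as22} match the optimal objective value with a support size that is linear in the restricted condition number and free of $\epsilon$. Lin, Mirrokni and Woodruff \cite{lmw} show that this exponent is optimal under a small-set expansion hypothesis. Our bounds concern the distance to $w^*$ rather than the objective value.

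For least squares with \emph{disjoint} groups, sufficiency of order $O(\kappa k^*)$ is essentially known. It follows from Lasso theory and Oliveira's transfer principle \cite[Lemma 5.1]{oliveira}, whose group form appears in \cite{brs}. Our Lemma~\ref{lem:transfer} is a counterpart of that principle for overlapping groups and, like it, uses Maurey's sampling method. The usual convex penalty for overlapping groups is the latent group norm \cite{ojv,rrn}, but it cannot give our theorem. For the groups $\{1,i\}$, $2\le i\le p$, this norm equals $(w_1^2+(\sum_{i\ge2}|w_i|)^2)^{1/2}$. It is differentiable at $w^*=e_1$, so minimizing it subject to $Xw=Xw^*$ almost surely misses $w^*$ whenever $n<p$.

Several tools come from elsewhere. The binomial weights in our projection follow Freund's boosting by majority \cite{freund} and Young's oblivious rounding \cite{young}, applied to the multi-coverage objective studied in \cite{bfgg}. Our penalty comes from a variational norm of the type in \cite{mmp}. For singletons this is the $k$-support norm \cite{afs}, and the penalty is a quadratic envelope \cite{carlsson}. Fractional covers arise in convex relaxations in \cite{ob}. Averaging after a long thresholded step resembles the block Frank--Wolfe method \cite{ahhl}. Our lower bound follows the planted clique approach to sparse PCA \cite{br}, with a negative spike as in \cite{bdt,kkmr}.

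\section{Averaged Thresholding for Overlapping Groups}

Let $\G$ be a family of $M$ nonempty subsets of $[p]$ whose union is $[p]$. Let $\gnorm{w}$ be the least number of groups that cover $\supp(w)$, and call $w$ \emph{$r$-group sparse} if $\gnorm{w}\le r$. We write $\|\cdot\|$ for the Euclidean norm, $w_S$ for the restriction of $w$ to $S$, and $\log$ for the natural logarithm. For a twice continuously differentiable $f:\R^p\to\R$, the problem of interest is
\begin{equation}\label{eq:opt}
\min_w f(w)\quad\text{subject to}\quad\gnorm{w}\le k^* .
\end{equation}

\begin{definition}[RSC/RSS]\label{def:rsc}
The function $f$ has RSC constant $\alpha_K>0$ of order $K$, and restricted strong smoothness (RSS) constant $L_r$ of order $r$, if at every point $w$ the Hessian $H=\nabla^2f(w)$ satisfies
\[
u^\top Hu\ge\alpha_K\|u\|^2\ \text{ for }\gnorm{u}\le K,\qquad
u^\top Hu\le L_r\|u\|^2\ \text{ for }\gnorm{u}\le r .
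\]
We put $\alpha=\alpha_K$, $\kappa=L_1/\alpha$ and $\bar\kappa=L_{k^*}/\alpha$.
\end{definition}

This is the convention of \cite{ssz,as22,ay}. In \cite{jrd} the Hessian is constrained only at group sparse points $w$. The distinction is void for quadratic losses, and Corollary~\ref{cor:restart} handles it in general.

Only $L_1$ has to be assumed, because for $K\ge2$ one may take $L_r=rL_1$. Indeed, split $u$ into $r$ disjointly supported pieces $u_i$, each inside one group. RSC applied to $u_i-u_j$ gives $2u_i^\top Hu_j\le u_i^\top Hu_i+u_j^\top Hu_j$, and we sum over $i,j$. Thus we may assume $\bar\kappa\le k^*\kappa$. The value of $\bar\kappa$ affects only the running time in Theorem~\ref{thm:main}.

Algorithm~\ref{alg:main} takes a long gradient step, of length $1/\mu\approx1/\alpha$, thresholds the result, and moves a small fraction $\eta$ of the way towards it. In Algorithm~\ref{alg:proj} and below, $Y_r$ is a binomial variable with $r$ trials and success probability $1/k^*$.

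\begin{algorithm}[ht]
\caption{Averaged thresholding}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $f$, parameters $\mu,\eta$, integers $N,R,T$
\STATE $w_0=0$
\FOR{$t=0,\dots,T-1$}
\STATE $w_{t+1}=(1-\eta)w_t+\eta\,\Pt_{N,R}\big(w_t-\nabla f(w_t)/\mu\big)$
\ENDFOR
\STATE Output $w_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Fractional greedy projection $\Pt_{N,R}$}\label{alg:proj}
\begin{algorithmic}[1]
\REQUIRE $g\in\R^p$, integers $k^*$ and $N\ge R\ge1$
\STATE $m_j=0$ for all $j\in[p]$
\FOR{$i=1,\dots,N$}
\STATE Choose $G\in\G$ maximizing $\sum_{j\in G}g_j^2\,\Pr(Y_{N-i}<R-m_j)$ (repetitions are allowed)
\STATE $m_j=m_j+1$ for all $j\in G$
\ENDFOR
\STATE Set $z_j=\min\{1,m_j/R\}$ and output $(z_jg_j)_{j\in[p]}$
\end{algorithmic}
\end{algorithm}

\subsection{Fractional Projections for General $\G$}

For $R=1$ and $k^*\ge2$, Algorithm~\ref{alg:proj} is the greedy projection of \cite{jrd}. For larger $R$, each selected group carries weight $1/R$. The following lemma is proved in Appendix~\ref{app:proj}.

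\begin{lemma}\label{lem:proj}
Let $\rho=\Pr(Y_N<R)$ and $\rho'=\rho/(1-\rho)$. For every $g\in\R^p$ and every $k^*$-group sparse $u$, the vector $z$ computed by Algorithm~\ref{alg:proj} satisfies
\[
\sum_j(1-z_j)g_j^2\le\|g-u\|^2+\rho'\|u\|^2 .
\]
\end{lemma}

If the total weight $N/R$ is held slightly above $k^*$, then $\rho$ decays exponentially in $R$. Higher accuracy therefore costs more selections but no more weight.

To measure weight, fix a real number $k\ge k^*$. Let $\Z$ be the set of $z\in[0,1]^p$ for which some probability distribution $\pi$ on $\G$ satisfies $z_j\le k\Pr_{G\sim\pi}(j\in G)$ for all $j$. This set is convex and compact. Define
\[
\Omega^2(w)=\min_{z\in\Z}\sum_j\frac{w_j^2}{z_j},\qquad V(w)=\Omega^2(w)-\|w\|^2\ge0,
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. The minimum is finite because $\G$ covers $[p]$, and it is attained by lower semicontinuity. The function $\Omega^2$ is convex, since $x^2/z$ is jointly convex. The penalty $V$ vanishes on $k^*$-group sparse vectors. It is used only in the analysis.

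If $N\le kR$, the vector $z$ of Algorithm~\ref{alg:proj} lies in $\Z$: take $\pi$ uniform on the $N$ selections. Hence $a=\Pt_{N,R}(g)$ has $V(a)\le\sum_jz_j(1-z_j)g_j^2$, and Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:proj}
\|a-g\|^2+V(a)\le\|u-g\|^2+\rho'\|u\|^2\qquad\text{whenever }\gnorm{u}\le k^* .
\end{equation}

\section{Theoretical Performance Bounds}

We first treat a general loss, then the linear model, and then the lower bound.

\begin{theorem}\label{thm:main}
Let $\G$ be arbitrary, and let $f$ satisfy Definition~\ref{def:rsc} with
\[
K>(\kappa+2)k^* .
\]
Choose $\nu\in(0,1/3]$ so that $k=(1+\nu)k^*$ satisfies $\delta:=1-(\kappa+2)k/K>0$. Given $\epsilon\in(0,1)$, run Algorithm~\ref{alg:main} with
\[
\mu=\alpha+\frac{L_1k}{K},\qquad \eta=\frac{\delta}{16\bar\kappa},\qquad
R=\Big\lceil\frac{3}{\nu^2}\log\frac{17}{\delta\epsilon^2}\Big\rceil,\qquad N=\lfloor kR\rfloor .
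\]
Let $w^*$ be any $k^*$-group sparse vector, for instance a solution of \eqref{eq:opt}, and put $\gamma=\|\nabla f(w^*)\|_{(k^*)}/\alpha$. Then for all $t\ge0$,
\[
\|w_t-w^*\|^2\le\Big(16\bar\kappa\,e^{-\delta^2t/(64\bar\kappa)}+\frac{\epsilon^2}{2}\Big)\|w^*\|^2+\frac{96\gamma^2}{\delta^2}.
\]
In particular, for $T\ge64\bar\kappa\delta^{-2}\log(32\bar\kappa/\epsilon^2)$,
\[
\|w_T-w^*\|\le\epsilon\|w^*\|+\frac{10\gamma}{\delta}.
\]
For such $T$ and $\ell=\lceil k^*\log(1+\epsilon^{-2})\rceil$, the vector $\widehat w=\Pt_{\ell,1}(w_T)$ is $\ell$-group sparse and satisfies $\|\widehat w-w^*\|\le3\epsilon\|w^*\|+20\gamma/\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The iterates may involve far more than $K$ groups, so RSC does not apply to $w_t-w^*$. The next lemma, proved in Appendix~\ref{app:transfer}, takes its place.

\begin{lemma}\label{lem:transfer}
In the setting of Theorem~\ref{thm:main}, let $H$ be a symmetric matrix satisfying the inequalities of Definition~\ref{def:rsc}. For every $w\in\R^p$, the vector $h=w-w^*$ satisfies
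\[
2h^\top Hh\ge\mu\big(\|h\|^2-V(w)\big)+\delta\alpha\big(\|h\|^2+V(w)\big).
\]
\end{lemma}

\subsubsection*{Remarks}

If $K\ge3(\kappa+2)k^*$, we may take $\nu=1/3$, and then $\delta\ge5/9$. The error is at most $\epsilon\|w^*\|+18\gamma$ after $O(\bar\kappa\log(2\bar\kappa/\epsilon))$ iterations, which improves both terms of \eqref{eq:jrd}. An iteration uses one gradient and $O(k^*\log(2/\epsilon))$ greedy selections, against $k_0$ selections in \cite{jrd}. If $\nabla f(w^*)=0$, one fixed hypothesis gives recovery to every precision.

Measuring smoothness on one group can matter a great deal. Suppose the Hessian is $\frac12(I+\one\one^\top)$ and the groups have size at most $b$. Then $\kappa\le b+1$. The usual condition number of order $r\ge2$ exceeds $\min\{r,p\}$, so a requirement that $r$ be at least $k^*$ times this number forces $r>p$.

The output size $\ell$ is free of $\kappa$, and its leading constant cannot be lowered in general for a method that lists the groups it uses. Take $f(w)=\frac12\|w-\one\|^2$, suppose that $k^*$ groups cover $[p]$, and let $\epsilon=1/(4\sqrt p)$. Then $\|\widehat w-\one\|<1$, so the $\ell=(1+o(1))k^*\log p$ selected groups cover $[p]$. Approximating set cover within a factor $(1-a)\log p$ is NP-hard for every fixed $a>0$ \cite{ds}.

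With restarts, the Hessian has to be controlled only at group sparse points, as in \cite{jrd}. The sparsity of these points is at most a constant multiple of $k_0$ for $\epsilon\le1/2$, and the directions still involve only $K$ groups.

\begin{corollary}\label{cor:restart}
Let $K\ge3(\kappa+2)k^*$, take the parameters of Theorem~\ref{thm:main} with $\nu=1/3$, and let $T_0=\lceil64\bar\kappa\delta^{-2}\log(128\bar\kappa)\rceil$. Assume the inequalities of Definition~\ref{def:rsc} only at points $w$ with
\[
\gnorm{w}\le(T_0+1)N+k^*=O\big(k^*\bar\kappa\log(2\bar\kappa)\log(2/\epsilon)\big).
\]
Run Algorithm~\ref{alg:main} in epochs of $T_0$ iterations, and replace the iterate $w$ by $\Pt_{N,R}(w)$ at the end of each epoch. After $\lceil2\log_2(1/\epsilon)\rceil$ epochs, $\|w-w^*\|\le3\epsilon\|w^*\|+50\gamma$.
\end{corollary}

The corollary is also proved in Appendix~\ref{app:main}.

\subsection{Linear Regression Guarantees}

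Consider \eqref{eq:model} with $f(w)=\frac1{2n}\|y-Xw\|^2$. Let $\sigma_{\min}>0$ and $\sigma_{\max}$ be the extreme eigenvalues of $\Sigma$. Let $\sigma_\G$ be the largest eigenvalue of any block $\Sigma_{GG}$ with $G\in\G$, and put $\kappa_\G=\sigma_\G/\sigma_{\min}$. Recall that $s$ is the largest size of a union of $k^*$ groups.

\begin{theorem}\label{thm:ls}
There is an absolute constant $C$ with the following property. Let $\zeta\in(0,1)$ and $D=s+k^*\log(4M/\zeta)$, and suppose that $n\ge C\kappa_\G D$. Use the parameters of Theorem~\ref{thm:main} with
\[
K=\lceil18\kappa_\G\rceil k^*,\quad\nu=\tfrac13,\quad\alpha=\tfrac12\sigma_{\min},\quad L_1=2\sigma_\G,\quad L_{k^*}=2\min\{\sigma_{\max},k^*\sigma_\G\}.
\]
With probability at least $1-\zeta$, simultaneously for all $\epsilon\in(0,1)$,
\[
\|w_T-w^*\|\le\epsilon\|w^*\|+C\lambda\sqrt{\frac{\kappa_\G D}{n\,\sigma_{\min}}}.
\]
\end{theorem}

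See Appendix~\ref{app:ls} for the proof.

\subsubsection*{Remarks}

With $\kappa_\Sigma=\sigma_{\max}/\sigma_{\min}\ge\kappa_\G$, the sample size in \cite[Theorem 3.2]{jrd} is of order $(s'+\kappa_\Sigma^2k^*\log M)\log(\kappa_\Sigma/\epsilon)$. There $s'$ is the largest size of a union of $8\kappa_\Sigma^2k^*\log(\kappa_\Sigma/\epsilon)$ groups. In Theorem~\ref{thm:ls}, neither the sample size nor the statistical error depends on $\epsilon$, and neither depends on how many groups share a feature.

\subsection{A Lower Bound on the Order of RSC}

We use the following form of the \emph{planted clique hypothesis}. No randomized polynomial time algorithm finds, with probability at least $1/2$ for all large $p$, a clique of size $\lfloor p^{1/3}\rfloor$ planted uniformly at random in $G(p,1/2)$.

\begin{theorem}\label{thm:lower}
Assume the planted clique hypothesis. Fix rationals $\kappa>c\ge2$ and a constant $C$, and let the groups be singletons. An input consists of $k^*$, a rational quadratic $f$, and valid constants $\alpha_K$ and $L_1=\kappa\alpha_K$ for $K=\lfloor ck^*\rfloor$. No randomized polynomial time algorithm returns on every such input, with probability at least $2/3$, a vector $\widehat w$ such that
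\[
\|\widehat w-w^*\|\le\tfrac1{10}\|w^*\|+C\,\|\nabla f(w^*)\|_{(k^*)}/\alpha_K
\]
for a solution $w^*$ of \eqref{eq:opt}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Under the hypothesis, for each $\kappa>2$ the critical value of $K/k^*$ for efficient recovery thus lies in $[\kappa,\kappa+2]$. The hard instances are indefinite quadratics. They belong to the class of Definition~\ref{def:rsc}, but they give no lower bound for the subclass of least squares losses.

\section{Extension to Sparse Overlapping Groups (SoG)}\label{sec:sog}

In the SoG model, $w^*$ is a sum of $k_1$ vectors, each supported on at most $k_2$ coordinates of one group. Let $b\ge k_2$ be the largest group size, and set
\[
\G'=\{S:\ S\subseteq G\text{ and }|S|=\min\{k_2,|G|\}\text{ for some }G\in\G\}.
\]

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:ls} hold for the SoG model with $\G'$ in place of $\G$ and $k^*=k_1$. Each greedy selection takes $O(\sum_{G\in\G}|G|)$ operations, and
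\[
D\le k_1\big(\log(4M/\zeta)+2k_2\log(eb/k_2)\big).
\]
\end{corollary}

\begin{proof}
The SoG vectors are exactly the $k_1$-group sparse vectors for $\G'$. To find a member of $\G'$ of maximum weight, add the $k_2$ largest weights in each $G\in\G$ and keep the best sum. Finally, $s\le k_1k_2$ and $|\G'|\le M(eb/k_2)^{k_2}$.
\end{proof}

\subsubsection*{Remarks}

The sample size is $O(\kappa_{\G'}k_1(\log M+k_2\log(eb/k_2)))$ for constant $\zeta$, with $\kappa_{\G'}\le\kappa_\Sigma$. The bound in \cite[Section 4]{jrd} is $\kappa_\Sigma^2k_1\log M+\kappa_\Sigma^4k_1k_2\log b$. Part of the gain arises because we never enlarge $k_2$. The bound for the convex method of \cite{rncr} carries a factor depending on the overlap, which is absent here.

\section{Conclusions and Discussion}

Fractional greedy projections and averaging recover group sparse vectors to any precision under RSC of order just above $(\kappa+2)k^*$, however the groups overlap. The set cover logarithm remains only in the running time and in the size of the output. We have not optimized the numerical constants or tested the method empirically. We leave open the exact threshold within $[\kappa k^*,(\kappa+2)k^*]$, and whether Theorem~\ref{thm:lower} holds for convex losses under the same hypothesis.

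\appendix

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

\begin{proof}
For integers $r,m\ge0$, let $\psi_r(m)=\E(R-m-Y_r)_+$. The definition, and conditioning on one trial, give
\[
\psi_r(m)-\psi_r(m+1)=\Pr(Y_r<R-m),\qquad
\psi_{r+1}(m)=\psi_r(m)-\frac1{k^*}\Pr(Y_r<R-m).
\]
Let $G^i$ be the group chosen at step $i$, and let $b_{ij}=\one\{j\in G^i\}$. Let $y_{ij}=\Pr(Y_{N-i}<R-m_j)$, where $m_j$ is the count before that step. The two identities yield
\[
\psi_{N-i}(m_j+b_{ij})=\psi_{N-i+1}(m_j)+y_{ij}(1/k^*-b_{ij}).
\]
Sum over $i$. The initial value is $\psi_N(0)\le R\rho$ and the final value is $R(1-z_j)$, so
\begin{equation}\label{eq:in}
Rz_j\ge R(1-\rho)+\sum_iy_{ij}(b_{ij}-1/k^*).
\end{equation}
Moreover $y_{ij}\le1$, and $y_{ij}=0$ once $m_j\ge R$. Hence
\begin{equation}\label{eq:out}
Rz_j\ge\sum_iy_{ij}b_{ij}.
\end{equation}
Let $S=\supp(u)$. Use \eqref{eq:in} for $j\in S$ and \eqref{eq:out} for $j\notin S$, multiply by $g_j^2$, and add:
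\[
R\sum_jz_jg_j^2\ge R(1-\rho)\|g_S\|^2+\sum_i\Big(\sum_{j\in G^i}y_{ij}g_j^2-\frac1{k^*}\sum_{j\in S}y_{ij}g_j^2\Big).
\]
Each bracket is nonnegative, because $k^*$ groups cover $S$ and $G^i$ has maximum weight. Also $\rho<1$, since $N\ge R$. Therefore
\[
\sum_jz_jg_j^2\ge(1-\rho)\|g_S\|^2\ge2\ip gu-\frac{\|u\|^2}{1-\rho}.
\]
Subtracting from $\|g\|^2$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Lemma~\ref{lem:transfer} together with the following upper bounds.

\begin{lemma}\label{lem:upper}
In the setting of Theorem~\ref{thm:main}, let $H$ be a symmetric matrix satisfying the inequalities of Definition~\ref{def:rsc}. For $a,w,\xi\in\R^p$, put $d=a-w$ and $J=\|d\|^2+V(a)+V(w)$. Then
\[
d^\top Hd\le4L_{k^*}J,\qquad|\ip\xi d|\le2\|\xi\|_{(k^*)}\sqrt J .
\]
\end{lemma}

\begin{proof}
Let $z',z''\in\Z$ attain $\Omega^2(a)$ and $\Omega^2(w)$. Let $\hat a_j$ equal $a_j/z_j'$ with probability $z_j'$ and $0$ otherwise. Define $\hat w_j$ independently in the same way from $z_j''$. The difference $\hat a_j-\hat w_j$ has mean $d_j$ and is nonzero with probability at most $z_j'+z_j''$. By Cauchy--Schwarz,
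\[
d_j^2\le(z_j'+z_j'')\,\E(\hat a_j-\hat w_j)^2 .
\]
The second moments sum to $J$, and $(z'+z'')/2\in\Z$. Hence $\Omega^2(d)\le2J$.

Now let $z$ attain $\Omega^2(d)$, with distribution $\pi$, and let $S$ be the union of $k^*$ independent draws from $\pi$. Since $k\le\frac43k^*$ and $z_j\le1$,
\[
\Pr(j\in S)\ge1-e^{-3z_j/4}\ge z_j/2 .
\]
Put $\Delta_j=d_j\one\{j\in S\}/\Pr(j\in S)$ when $d_j\ne0$, and $\Delta_j=0$ otherwise. Then $\Delta$ is $k^*$-group sparse, $\E\Delta=d$, and $\E\|\Delta\|^2\le2\Omega^2(d)\le4J$. The second claim follows from $|\ip\xi d|\le\|\xi\|_{(k^*)}\E\|\Delta\|$. For the first, take an independent copy $\Delta'$. As $2k^*\le K$,
\[
0\le\tfrac12\E(\Delta-\Delta')^\top H(\Delta-\Delta')=\E\Delta^\top H\Delta-d^\top Hd\le4L_{k^*}J-d^\top Hd.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\sigma=\delta\alpha$ and $\Gamma=\|\nabla f(w^*)\|_{(k^*)}$. The parameters satisfy
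\[
\sigma\le\alpha\le\mu,\qquad\mu+\sigma\le2\alpha,\qquad\alpha\le L_{k^*},\qquad2\eta L_{k^*}=\sigma/8 .
\]
The mean of $Y_N$ lies between $(1+\nu)R-1$ and $4R/3$. The Chernoff bound $\Pr(Y_N\le\E Y_N-x)\le e^{-x^2/(2\E Y_N)}$ with $x=\nu R$ gives $\rho\le e^{-\nu^2R/3}\le\delta\epsilon^2/17$. Thus $\rho'\le\delta\epsilon^2/16$.

Let $\Err(w)=\|w-w^*\|^2+V(w)$. We show that, from an arbitrary starting point $w_0$,
\begin{equation}\label{eq:general}
\Err(w_t)\le16\bar\kappa\,e^{-\delta^2t/(64\bar\kappa)}\Err(w_0)+\frac{\epsilon^2}2\|w^*\|^2+\frac{96\gamma^2}{\delta^2}.
\end{equation}
Put $b_1=8\Gamma^2/\sigma$, $b_2=\frac\mu2\rho'\|w^*\|^2$ and $\Lambda=1+2\mu/\sigma$, so that $3\le\Lambda\le4/\delta$. The potential is
\[
\Psi(w)=f(w)-f(w^*)+\Big(\frac\mu2-\frac\sigma8\Big)V(w)+b_1 .
\]

\emph{Step 1: the size of the potential.}
Fix $w$ and abbreviate $h=w-w^*$, $V=V(w)$, $\Err=\Err(w)$ and
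\[
F=f(w)-f(w^*),\qquad U=\frac\mu4(\|h\|^2-V),\qquad A=F-U+b_1 .
\]
Apply Taylor's theorem at each end of the segment $[w^*,w]$, and bound the remainders by Lemma~\ref{lem:transfer}:
\begin{align}
F&\ge\ip{\nabla f(w^*)}h+U+\frac\sigma4\Err,\label{eq:t1}\\
\ip{\nabla f(w)}h&\ge F+U+\frac\sigma4\Err.\label{eq:t2}
\end{align}
Since $V(w^*)=0$, Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:noise}
|\ip{\nabla f(w^*)}h|\le2\Gamma\sqrt\Err\le\frac\sigma8\Err+b_1 .
\end{equation}
With \eqref{eq:t1}, this shows $A\ge\frac\sigma8\Err$. By definition $\Psi(w)=A+\frac\mu4\Err-\frac\sigma8V$, and $0\le V\le\Err$. Consequently
\begin{equation}\label{eq:sandwich}
\frac\mu4\Err\le\Psi(w)\le\Lambda A .
\end{equation}
Taylor's theorem, Lemma~\ref{lem:upper} and \eqref{eq:noise} also give $F\le(\frac\sigma8+2L_{k^*})\Err+b_1$. Hence
\begin{equation}\label{eq:init}
\Psi(w)\le4L_{k^*}\Err+2b_1 .
\end{equation}

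\emph{Step 2: one iteration.}
Let $g=w-\nabla f(w)/\mu$, $a=\Pt_{N,R}(g)$, $d=a-w$ and $Q=\|d\|^2+V(a)$. The next iterate is $w^+=w+\eta d$. Expanding the squares in \eqref{eq:proj} with $u=w^*$ gives
\begin{equation}\label{eq:step}
\ip{\nabla f(w)}d+\frac\mu2Q\le-\ip{\nabla f(w)}h+\frac\mu2\|h\|^2+b_2 .
\end{equation}
By Taylor's theorem and Lemma~\ref{lem:upper},
\[
f(w^+)-f(w)\le\eta\ip{\nabla f(w)}d+2\eta^2L_{k^*}(Q+V)=\eta\Big(\ip{\nabla f(w)}d+\frac\sigma8(Q+V)\Big).
\]
Convexity of $\Omega^2$ and the identity $\|w^+\|^2=(1-\eta)\|w\|^2+\eta\|a\|^2-\eta(1-\eta)\|d\|^2$ give
\[
V(w^+)-V\le\eta(Q-V).
\]
Combine the last two bounds, and then apply \eqref{eq:step} and \eqref{eq:t2} in turn:
\begin{align*}
\frac{\Psi(w^+)-\Psi(w)}\eta
&\le\ip{\nabla f(w)}d+\frac\mu2Q-\frac\mu2V+\frac\sigma4V\\
&\le-\ip{\nabla f(w)}h+2U+\frac\sigma4V+b_2\\
&\le-F+U+b_2=-A+b_1+b_2 .
\end{align*}
By \eqref{eq:sandwich}, it follows that
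\[
\Psi(w^+)-\Lambda(b_1+b_2)\le\Big(1-\frac\eta\Lambda\Big)\big(\Psi(w)-\Lambda(b_1+b_2)\big).
\]

\emph{Step 3: conclusion.}
Iterate this inequality, and bound $\Psi(w_0)$ by \eqref{eq:init}, using $\Lambda\ge2$. With \eqref{eq:sandwich} we obtain
\[
\Err(w_t)\le\frac{16L_{k^*}}\mu e^{-\eta t/\Lambda}\Err(w_0)+\frac{4\Lambda}\mu(b_1+b_2).
\]
Here $\eta/\Lambda\ge\delta^2/(64\bar\kappa)$, and
\[
\frac{4\Lambda b_1}\mu=\Big(\frac4\mu+\frac8\sigma\Big)\frac{8\Gamma^2}\sigma\le\frac{96\gamma^2}{\delta^2},\qquad
\frac{4\Lambda b_2}\mu=2\Lambda\rho'\|w^*\|^2\le\frac{\epsilon^2}2\|w^*\|^2 .
\]
This proves \eqref{eq:general}. Since $\Err(0)=\|w^*\|^2$, the first two claims of the theorem follow.

For the last claim, apply Lemma~\ref{lem:proj} with $(N,R)=(\ell,1)$. Now $z\in\{0,1\}^p$ and $\rho\le e^{-\ell/k^*}$, so $\rho'\le\epsilon^2$. Hence $\|\widehat w-w_T\|\le\|w_T-w^*\|+\epsilon\|w^*\|$, and the triangle inequality finishes the proof.
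\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
The proof of \eqref{eq:general} uses the Hessian only on the segments $[w_t,w^*]$ and $[w_t,w_{t+1}]$. An epoch starts from an $N$-group sparse vector and adds at most $N$ groups per iteration. All these segments therefore lie in the set where the hypothesis holds.

By \eqref{eq:proj}, the vector $a=\Pt_{N,R}(w)$ satisfies
\[
\Err(a)\le2\|a-w\|^2+2\|w-w^*\|^2+V(a)\le4\Err(w)+2\rho'\|w^*\|^2 .
\]
By \eqref{eq:general} and the choice of $T_0$, an epoch that starts with error $\Err$ thus ends with error at most
\[
\tfrac12\Err+\tfrac{17}8\epsilon^2\|w^*\|^2+384\gamma^2/\delta^2 .
\]
After the stated number of epochs, $\Err\le\frac{21}4\epsilon^2\|w^*\|^2+768\gamma^2/\delta^2$. Take square roots and use $\delta\ge5/9$.
\end{proof}

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

\begin{proof}
Put $c=K/k>\kappa+2\ge3$, $m=K-k^*\ge2$ and $B=H-\alpha I$. Then $u^\top Bu\ge0$ for $K$-group sparse $u$, and $u^\top Bu\le\alpha(\kappa-1)\|u\|^2$ for $u$ supported on one group.

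\emph{Step 1: a group sparse estimator of $h$.}
Let $z$ attain $\Omega^2(w)$, with distribution $\pi$, and let $S=\supp(w)\setminus\supp(w^*)$. For $j\in S$ we have $h_j=w_j$ and
\[
q_j:=\Pr_{G\sim\pi}(j\in G)\ge z_j/k>0 .
\]
Write $r_j=1-q_j$, with the convention $0^0=1$. Draw $G^1,\dots,G^m$ independently from $\pi$ and set
\[
\hat h_j=h_j\,\frac{\one\{j\in G^1\cup\dots\cup G^m\}}{1-r_j^m}\quad(j\in S),\qquad\hat h_j=h_j\quad(j\notin S).
\]
Then $\E\hat h=h$. The support of $\hat h$ lies in $\supp(w^*)\cup G^1\cup\dots\cup G^m$, so $\hat h$ is $K$-group sparse.

Let $\E_i$ denote expectation given $G^1,\dots,G^i$, and let $\chi_{ij}=\one\{j\notin G^1\cup\dots\cup G^i\}$. For $j\in S$,
\[
\E_i\hat h_j=h_j\,\frac{1-\chi_{ij}r_j^{m-i}}{1-r_j^m}.
\]
Therefore $\E_i\hat h-\E_{i-1}\hat h=\Delta_i-\bar\Delta_i$, where $\bar\Delta_i=\E_{i-1}\Delta_i$ and
\[
\Delta_{ij}=\frac{h_j\,\chi_{i-1,j}\,r_j^{m-i}}{1-r_j^m}\,\one\{j\in G^i\}\quad(j\in S),\qquad\Delta_{ij}=0\quad(j\notin S).
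\]
The vector $\Delta_i$ is supported on the single group $G^i$. This is why only $L_1$ enters the bound.

\emph{Step 2: applying RSC.}
Cross terms between martingale increments have mean zero, so
\[
0\le\E\,\hat h^\top B\hat h=h^\top Bh+\sum_{i=1}^m\E\big[\Delta_i^\top B\Delta_i-\bar\Delta_i^\top B\bar\Delta_i\big].
\]
The matrix $B$ may be indefinite, so the subtracted terms need a bound. Given $G^1,\dots,G^{i-1}$, a sum of $K$ independent copies of $\Delta_i$ is $K$-group sparse. Hence
\[
0\le K\,\E_{i-1}\Delta_i^\top B\Delta_i+K(K-1)\,\bar\Delta_i^\top B\bar\Delta_i .
\]
Combining the two inequalities, and using $K\ge c$, we get
\begin{equation}\label{eq:mart}
-h^\top Bh\le\frac K{K-1}\sum_i\E\Delta_i^\top B\Delta_i\le\frac c{c-1}\,\alpha(\kappa-1)\sum_i\E\|\Delta_i\|^2 .
\end{equation}

\emph{Step 3: the second moments.}
Fix $j\in S$ and drop the index from $q_j,r_j,z_j$. Then
\[
\sum_i\E\Delta_{ij}^2=\frac{h_j^2}{(1-r^m)^2}\sum_{i=1}^mq\,r^{i-1}r^{2(m-i)}=h_j^2\,\frac{r^{m-1}}{1-r^m}.
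\]
By the AM--GM inequality, $1-r^m=q\sum_{l=0}^{m-1}r^l\ge qm\,r^{(m-1)/2}$. We also have $q\ge z/k$, $m/k\ge c-1$ and $(m-1)/k\ge c-2$. Hence, with $\theta=e^{-(c-2)/2}$,
\[
\frac{r^{m-1}}{1-r^m}\le\frac{e^{-(m-1)q/2}}{mq}\le\frac{e^{-(c-2)z/2}}{(c-1)z}\le\frac1{c-1}\Big(\frac1z-1+\theta\Big).
\]
The first inequality is trivial if $r=0$, and the last is convexity of the exponential for $0\le z\le1$. Summing over $j\in S$ gives
\[
\sum_i\E\|\Delta_i\|^2\le\frac{V(w)+\theta\|h\|^2}{c-1}.
\]
Since $c/(c-1)^2\le1/(c-2)$, inequality \eqref{eq:mart} becomes
\[
h^\top Hh\ge\alpha\|h\|^2-\alpha\,\frac{\kappa-1}{c-2}\big(V(w)+\theta\|h\|^2\big).
\]

\emph{Step 4: the constants.}
From $c\ge\kappa+2$ we get
\[
\frac{\kappa-1}{c-2}\le\frac{\kappa+1}c,\qquad\frac{\kappa-1}{c-2}\,\theta\le\frac{c-3}{c-2}\,\theta\le\frac1c .
\]
With $x=c-2$, the last inequality reads $x+1-2/x\le e^{x/2}$. It follows from $e^{x/2}\ge1+x/2+x^2/8$, because $x^2/8-x/2$ is nonnegative for $x\ge4$ and is at least $-1/2\ge-2/x$ for $0<x\le4$. Thus
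\[
h^\top Hh\ge\alpha\Big(1-\frac1c\Big)\|h\|^2-\alpha\,\frac{\kappa+1}c\,V(w).
\]
This is the claim, since $\mu+\delta\alpha=2\alpha(1-1/c)$ and $\mu-\delta\alpha=2\alpha(\kappa+1)/c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

We use two standard Gaussian bounds \cite{dsz}. For $d\le n$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. A standard Gaussian vector in $\R^d$ has norm at most $\sqrt d+x$ with probability at least $1-e^{-x^2/2}$.

\begin{proof}
Let $r=\lceil18\kappa_\G\rceil\le19\kappa_\G$ and $\tau=\log(4M/\zeta)$. Take $C=64\cdot19$, so that $n\ge64rD$.

\emph{The design.}
There are at most $M^K$ unions $S$ of $K=rk^*$ groups, each of size at most $rs$. Apply the first bound to each matrix $X_S\Sigma_{SS}^{-1/2}$ with $x^2=2K\tau$. We have $(\sqrt{rs}+x)^2\le4rD\le n/16$. So, with probability at least $1-2M^Ke^{-K\tau}\ge1-\zeta/2$,
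\[
\tfrac12u^\top\Sigma u\le\tfrac1n\|Xu\|^2\le2u^\top\Sigma u\qquad\text{whenever }\gnorm{u}\le K .
\]
On this event the stated values of $\alpha$, $L_1$ and $L_{k^*}$ are valid. Also $\kappa=4\kappa_\G$ and $K\ge3(\kappa+2)k^*$, so $\delta\ge5/9$.

\emph{The noise.}
Choose $k^*$ groups one after another, each covering as many new coordinates as possible. Let $P_1,\dots,P_{k^*}$ be the sets of newly covered coordinates, and let $W$ be their union. Then $|W|\le s$. The sizes $|P_i|$ do not increase, so every group $G$ satisfies $|G\setminus W|\le|P_{k^*}|\le s/k^*$.

Condition on a design in the event above, and let $\xi=\nabla f(w^*)=-X^\top\beta/n$. If $P$ lies in one group, then $\xi_P$ is a centered Gaussian vector with covariance at most $(2\lambda^2\sigma_\G/n)I$. Hence, with probability at least $1-e^{-\tau}$,
\[
\|\xi_P\|^2\le\frac{4\lambda^2\sigma_\G}n(|P|+2\tau).
\]
At most $2M$ of the sets $P_i$ and $G\setminus W$ are nonempty. With probability at least $1-\zeta/2$ the bound holds for all of them, and then
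\[
\|\xi\|_{(k^*)}^2\le\sum_i\|\xi_{P_i}\|^2+k^*\max_{G\in\G}\|\xi_{G\setminus W}\|^2
\le\frac{4\lambda^2\sigma_\G}n(2s+4k^*\tau)\le\frac{16\lambda^2\sigma_\G D}n .
\]
Thus $\gamma\le8\lambda\sqrt{\kappa_\G D/(n\sigma_{\min})}$. Neither event depends on $\epsilon$, and Theorem~\ref{thm:main} bounds the error by $\epsilon\|w^*\|+18\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
In this proof write $k=k^*=\lfloor p^{1/3}\rfloor$, and let $S$ be the planted clique. Fix an integer $\theta\ge1$ so large that $\alpha:=1/c-2/\theta>1/\kappa$. Let $A_{ij}=1$ if $i=j$ or $ij$ is an edge, and $A_{ij}=-1$ otherwise. Define
\[
f(w)=\frac12\|w\|^2-\frac{w^\top Aw}{2k}+\frac\theta{2k}(\one^\top w-k)^2,\qquad
H=\nabla^2f=I-\frac Ak+\frac\theta k\one\one^\top .
\]

\emph{The random part.}
Let $W=A-\one_S\one_S^\top$. It vanishes on $S\times S$, its diagonal entries lie in $\{0,1\}$, and its other entries above the diagonal are independent signs. We claim that, with probability $1-o(1)$,
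\begin{equation}\label{eq:random}
\|W\one_S\|_\infty\le2\sqrt{k\log p},\qquad|u^\top Wu|\le O(\sqrt{K\log p})\,\|u\|^2\ \text{ for all $K$-sparse }u .
\end{equation}
The first bound follows from Hoeffding's inequality and a union bound. For the second, fix a unit vector $u$. By Hoeffding's inequality, the off-diagonal part of $u^\top Wu$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/4}$. Take $x^2=8K\log(9p)$ and a union bound over $1/4$-nets of size $9^K$ on each of at most $p^K$ supports. Passing from a net to the sphere costs a factor $2$, and the diagonal adds at most $1$. From now on, assume \eqref{eq:random} and let $p$ be large.

\emph{The input is valid.}
Let $\phi=\one_S-\one/c$. Since $c\ge2$, the $K$ largest squared entries of $\phi$ sum to at most
\[
k(1-1/c)^2+(c-1)k/c^2=k(1-1/c).
\]
For $K$-sparse $u$, the identity $\one_S^\top u=\phi^\top u+\one^\top u/c$ therefore gives
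\[
(\one_S^\top u)^2\le\Big(1+\frac1\theta\Big)(\phi^\top u)^2+\frac{1+\theta}{c^2}(\one^\top u)^2
\le k\Big(1-\frac1c+\frac1\theta\Big)\|u\|^2+\theta(\one^\top u)^2 .
\]
With \eqref{eq:random}, this shows
\[
u^\top Hu\ge\big(1/c-1/\theta-o(1)\big)\|u\|^2\ge\alpha\|u\|^2 .
\]
Also $H_{jj}=1+(\theta-1)/k\le\kappa\alpha$. So $\alpha_K=\alpha$ and $L_1=\kappa\alpha$ are valid constants.

\emph{Every solution is close to $\one_S$.}
We have $\nabla f(\one_S)=-W\one_S/k$, so $\|\nabla f(\one_S)\|_{(k)}\le2\sqrt{\log p}$. Let $w^*$ solve \eqref{eq:opt} and put $d=w^*-\one_S$. This vector is $2k$-sparse and $2k\le K$. Thus
\[
0\ge f(w^*)-f(\one_S)\ge-2\sqrt{2\log p}\,\|d\|+\frac\alpha2\|d\|^2,
\]
and $\|d\|=O(\sqrt{\log p})$. The entries of $H-I$ are at most $(1+\theta)/k$ in absolute value, so every $k\times2k$ submatrix of $H$ has norm $O(1)$. Hence $\|\nabla f(w^*)\|_{(k)}=O(\sqrt{\log p})$ as well.

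\emph{Finding the clique.}
An output with the stated guarantee satisfies $\|\widehat w-\one_S\|\le(1/10+o(1))\sqrt k$. The set $\widehat S=\{j:\widehat w_j>1/2\}$ then differs from $S$ in at most $4\|\widehat w-\one_S\|^2\le k/20$ vertices. Each vertex of $S$ has at least $0.95k-1$ neighbors in $\widehat S$. By \eqref{eq:random}, each other vertex has at most $0.55k+\sqrt{k\log p}$. So $S$ is exactly the set of vertices with at least $3k/4$ neighbors in $\widehat S$. This finds the clique in polynomial time with probability at least $2/3-o(1)$, contradicting the hypothesis.
\end{proof}

\end{document}
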